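# FedQS Revisited: Refuting and Repairing the Convergence Bound for Gradient and Model Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-asynchronous federated learning (SAFL) updates a shared model from a buffer of possibly stale client results. The main theorem on FedQS (Li et al., NeurIPS 2025) asserts that, without convexity, the optimality gap falls exponentially to a floor $O(\delta^2+G^2)$, where $\delta$ bounds heterogeneity and $G$ bounds gradients. **That theorem is false as stated, so we cannot give a simpler proof of it at full strength.** We refute it for both aggregation strategies, even if its constants may depend on the instance. We then determine the losses for which a bound of this form holds uniformly over runs: exactly those satisfying the Polyak–Łojasiewicz (PL) inequality. For these losses, one line proves the bound for both strategies, with no restriction on step size or staleness. Under a restricted secant inequality and bounded staleness, a second short proof gives a geometric rate whose $G^2$ floor vanishes with the step size.

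## 1 Introduction

In federated learning, a server trains a model on data that stay with its clients [2]. A semi-asynchronous server proceeds as soon as enough results have arrived [3]. It can subtract the clients' updates from its current model (gradient aggregation) or average their models (model aggregation). FedQS [1] supports both strategies, and adapts learning rates, momenta and weights to the clients.

Li et al. [1, Theorems 4.2 and 4.3] state a guarantee for each strategy. Both imply that, for all $t$,

$$
\mathbb E F(w^t)-F^*\le A\,\mathcal V^t\,\mathbb E\|w^0-w^*\|^2+C(\delta^2+G^2), \tag{1}
$$

where $A,C\ge0$ and $\mathcal V\in(0,1)$ depend only on the smoothness constant and the algorithm's parameters.

Such a guarantee meets three obstacles. 1) **Bounded Speed:** bounded gradients move the model a bounded distance per round, whereas (1) erases the initial error in logarithmically many rounds. 2) **Missing Geometry:** the assumptions do not prevent a point with a small gradient from having a large gap. 3) **An Uninformative Floor:** once the PL inequality excludes such points, the assumptions already put every iterate below a floor of order $\delta^2+G^2$.

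Our three results address these obstacles in turn. Theorem 1 disproves (1). Theorem 2 shows that the PL inequality is a sufficient and necessary repair. Theorem 3 gives a bound whose gradient term can be made arbitrarily small. The proofs use no lemma of [1].

## 2 Background & Motivation

**Earlier Analyses.** We know of no earlier correction or alternative proof of the theorems in [1]. The PL inequality is due to Polyak [4] and the restricted secant inequality to Zhang and Yin [5]. Karimi et al. [6] compare the two. Abbaszadehpeivasti et al. [7] show that PL is necessary and sufficient for linear convergence of gradient descent. Theorem 2 is an analogue for a bound with a floor.

**Borrowed Ideas.** The sufficiency argument in Theorem 2 adapts an observation of Nguyen et al. [8], that PL turns a gradient bound into a bound on the gap. The necessity argument combines absent clients, as in Yang et al. [9], with a constant bias that cancels the gradient, as in Ajalloeian and Stich [10]. The Huber loss is a familiar hard instance [10, 11]. Patel and Berahas [12] build a loss around prescribed iterates so that its values diverge, and Theorem 1(b) uses the same device. The delayed induction in Theorem 3 is a variant of Lemma 3.1 in [13].

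**Problem Setting.** There are $N$ clients with losses $F_i:\mathbb R^d\to\mathbb R$. The global loss $F=\frac1N\sum_iF_i$ attains its minimum $F^*$ at $w^*$. We write $w^t$ and $G$ for the $w_g^t$ and $G_c$ of [1], and identify its ideal global loss $F_g$ with $F$. For $\mu>0$, we call $F$ *$\mu$-PL* if

$$
2\mu\,(F(x)-F^*)\le\|\nabla F(x)\|^2\qquad\text{for all }x.
$$

## 3 Design of the argument

### 3.1 Overview

The server forms $w^{t+1}$ from $K$ buffered updates. Update $j$ starts from $w^{\tau_j}$, where $0\le\tau_j\le t$. We suppress the dependence of buffered quantities on $t$. From the adaptive rules of FedQS we retain only the ranges of the learning rates, momenta and weights:

$$
0<\alpha\le\eta_j\le\beta,\qquad |m_j|\le\theta<1,\qquad p_j\ge0,\qquad \sum_jp_j=1.
$$

Ties and undefined similarity scores may be resolved by any fixed convention. In [1], $\beta$ and $\theta$ are maxima over the run. Our counterexamples attain them with the hyperparameters $\eta_0=\beta$, $m_0=\theta$ and $k=0$ of [1].

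### 3.2 Local training

Starting at $x_{j,0}=w^{\tau_j}$, the client takes $E$ steps

$$
x_{j,e}=x_{j,e-1}-\eta_j\sum_{r=0}^{e-1}m_j^r\,g_{j,e-r},
$$

where $g_{j,e}$ is its possibly stochastic gradient at $x_{j,e-1}$. This is Equation (3) of [1], with the undefined gradient preceding the first step set to zero.

In $x_{j,0}-x_{j,E}$, the coefficient of $g_{j,e}$ is $\eta_j\sum_{r=0}^{E-e}m_j^r$. It is positive, and it equals $\eta_j$ when $e=E$. Let $h_j$ be the sum of these coefficients, and put $R=\sum_{e=1}^E\sum_{r=1}^e\theta^r$, which is the constant $R$ of [1]. Then

$$
x_{j,0}-x_{j,E}=h_j\bar g_j,\qquad \alpha\le h_j\le H:=\beta(E+R), \tag{2}
$$

where $\bar g_j$ is a convex combination of $g_{j,1},\dots,g_{j,E}$. The same representation holds for the displacement after any positive number of steps up to $E$.

### 3.3 Global aggregation

Both strategies take the form

$$
w^{t+1}=\sum_{j=1}^Kp_j\,(y_j-h_j\bar g_j),\qquad
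y_j=\begin{cases}w^t&\text{for FedQS-SGD},\\ w^{\tau_j}&\text{for FedQS-Avg}.\end{cases} \tag{3}
$$

## 4 Convergence analysis of FedQS

We state the results here and prove them in Appendix C. Appendix A records the constants of [1] and identifies a step at which its proof fails.

### 4.1 Assumptions

Let $w_i^t$ be the local model of client $i$ in round $t$. Li et al. assume the following for all $i$ and $t$.

- **(A1)** $F_i(y)\le F_i(x)+\langle\nabla F_i(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
- **(A2)** $\mathbb E\|\nabla F_i(w_i^t)\|^2\le G^2$.
- **(A3)** $\mathbb E\|\nabla F(w^t)-\nabla F_i(w_i^t)\|^2\le\delta^2$.

They also confine $\beta$ to an interval determined by $K$, $E$ and $\theta$. Theorems 1 and 2 cover every $\beta>0$, including that interval.

### 4.2 Convergence guarantees

**Theorem 1 (Failure of the Stated Bound).** *Fix $N\ge K$, $E$, $\alpha$, $\beta$, $\theta$ and either aggregation strategy. There are one-dimensional instances with identical clients and exact gradients, satisfying (A1)–(A3), with the following properties.*

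*(a) Given $L>0$, $A,C\ge0$ and $\mathcal V\in(0,1)$, some convex instance with smoothness $L$, $G=1$ and $\delta=2$ violates (1) under every arrival schedule.*

*(b) Some instance with a bounded, globally Lipschitz derivative has a run without staleness in which $F(w^t)-F^*\ge\alpha t-2$ for all $t$. Thus (1) fails even if its constants may depend on the whole instance.*

**Theorem 2 (Exact Repair).** *Let $F$ satisfy the inequality in (A1). For either strategy, the following hold.*

*(a) If $F$ is $\mu$-PL, every run satisfying (A2) and (A3) obeys*

$$
\mathbb EF(w^t)-F^*\le\frac{\delta^2+G^2}{\mu}\qquad\text{for all }t. \tag{4}
$$

*Hence (1) holds with $C=1/\mu$ and any $A$ and $\mathcal V$. It holds with the constants of [1], as listed in Appendix A, whenever $\mu L\beta^2E^2\ge1-\mathcal V$.*

*(b) Conversely, let $N\ge2K$. Suppose that fixed $A\ge0$, $C>0$ and $\mathcal V\in(0,1)$ make (1) valid for every run with global loss $F$ and all $\delta,G$ for which that run satisfies (A1)–(A3). Then $F$ is $\frac1{10C}$-PL.*

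**Theorem 3 (Geometric Convergence of Both Strategies).** *Let $\nabla F$ be $L$-Lipschitz, and suppose that*

$$
\langle\nabla F(x),x-w^*\rangle\ge\nu\|x-w^*\|^2\qquad\text{for all }x, \tag{5}
$$

*where $0<\nu\alpha<1$. Suppose that every buffered update has $t-\tau_j\le S$, and that (A2) and (A3) hold in the form*

$$
\mathbb E\|g_{j,e}\|^2\le G^2,\qquad \mathbb E\|g_{j,e}-\nabla F(w^{\tau_j})\|^2\le\delta^2.
$$

*Put $\rho=1-\nu\alpha/(S+1)$. Then both strategies satisfy*

$$
\mathbb EF(w^t)-F^*\le\frac L2\rho^t\,\mathbb E\|w^0-w^*\|^2+\frac{LKEH}{1-\rho}\left[\frac{\delta^2}{\nu}+\Big(\frac H2+\frac{L^2S^2H^2}{\nu}\Big)G^2\right].
$$

*Remark 1.* Theorem 2 determines the best $C$ within a factor of ten. For $F(x)=\mu x^2/2$ it forces $C\ge1/(10\mu)$. The constants of [1] do not involve $\mu$, so strong convexity alone would not rescue them.

*Remark 2.* Inequality (4) has no decaying term, and its proof never uses the update rule. It therefore cannot show that one algorithm is better than another.

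*Remark 3.* In Theorem 3, the coefficient of $G^2$ is $O(\beta)$ as $\beta\to0$ with $\beta/\alpha$ fixed. Neither convexity nor unbiased gradients are required. The rates, momenta and weights may depend on the sampled gradients, as they do in FedQS.

## 5 Evaluation

We evaluate the counterexample of Theorem 1(a) by hand at the default values $N=100$, $K=10$, $E=2$, $\beta=0.2$ and $\theta=0.9$ of [1]. Here $R=2.61$ and $H=0.922$, and $\beta$ lies in both admissible intervals.

Take the loss of Appendix C.1 with $L=1$, $G=1$ and $\delta=2$. Start at $w^0=10^5$ and stop at $t=4000$. The gap is at least $10^5-Ht-\frac12$. The constants of Appendix A, with $Q\le100$ and $p\le1$, give the following values.

| Strategy | $\mathcal V$ | Decaying term | $\mathcal U$ | $\mathcal W$ | Claimed upper bound | Actual gap |
|---|---|---|---|---|---|---|
| FedQS-SGD | $129/130$ | $<1$ | $<501$ | $<2820$ | $<3400$ | $>96000$ |
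| FedQS-Avg | $89/130$ | $<1$ | $<4906$ | $<1359$ | $<6300$ | $>96000$ |

## 6 Conclusions

Smoothness, bounded gradients and bounded heterogeneity do not even keep the optimality gap of FedQS bounded. The PL inequality is the weakest condition on the global loss that restores a uniform bound of the published form, and with it the proof takes one line. Under (5) and bounded staleness, a single contraction argument gives a geometric rate for both strategies.

## A Convergence analysis details

**The Published Constants.** Put $X=KR$ for FedQS-SGD and $X=KR+E^2$ for FedQS-Avg. The step-size condition of [1] is $\frac1{X-1}<\beta^2<\frac3{2X-3}$, with $X>3/2$. It says exactly that

$$
\mathcal V=3-\frac{2\beta^2X}{1+\beta^2}\in(0,1).
$$

Let $\kappa=1/(1-\mathcal V)$. Let $Q\le N$ count the clients using momentum, and let $p\le1$ bound the weights. Theorems A.4 and A.5 of [1] claim the bound $A\mathcal V^t\,\mathbb E\|w^0-w^*\|^2+\mathcal U+\mathcal W$, with the values below. For $\mathcal W$ we take its stated upper bound.

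| | FedQS-SGD | FedQS-Avg |
|---|---|---|
| $A/L$ | $1$ | $3pK^2+1$ |
| $\mathcal U/(L\beta^2E^2\delta^2)$ | $2+6\kappa$ | $3p^2K+8\kappa(3pK^2+1)$ |
| $\mathcal W/(L\beta^2G^2)$ | $4E^2+4RQ+\kappa(3E^2+2RQ)$ | $p^2K(2E^2+3RQ)+\kappa(3p^2K+1)(E^2+RQ)$ |

We have restored one factor. The denominators in [1], and its $\mathcal V$ for FedQS-Avg, are printed with $R$ in place of $KR$. At the default parameters, the printed denominators are negative and that $\mathcal V$ exceeds one. Theorem 1 does not depend on this correction, since it excludes every choice of constants with $\mathcal V<1$.

**The Invalid Step.** For FedQS-SGD, write $w^t=w^{t-1}-P-M$, where $P$ and $M$ are the plain and momentum parts of the update. Write the ideal model of [1] as $\widetilde w^t=w^{t-1}-I$, and put $z=\widetilde w^t-w^*$. In bounding its third term, the proof of Lemma E.3 in [1] uses

$$
2\langle z,M\rangle\ge(3-\mathcal V)\|z\|^2, \tag{6}
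$$

with the $\mathcal V$ of that lemma. It appeals to a reverse Cauchy–Schwarz inequality. Such inequalities need an alignment hypothesis, which (A1)–(A3) do not supply.

For $\mathcal V<1$, inequality (6) forces $\|z\|\le\|M\|$. In Theorem 1(a), $M$ is bounded while $z$ is arbitrarily large. Lemma E.5 of [1] makes the corresponding step for FedQS-Avg.

**What That Step Would Give.** If (6) is granted, no recursion is needed. It implies $\|z-M\|\le\|M\|$. Since $w^t-w^*=(z-M)+I-P$, smoothness gives

$$
F(w^t)-F^*\le\tfrac{3L}2\big(\|I\|^2+\|P\|^2+\|M\|^2\big).
$$

The proof in [1] also uses $\mathbb E\|I\|^2\le\beta^2E^2\delta^2$, which its Lemma E.1 supports only under additional conditions. Granting this too, the display yields the leading terms of $\mathcal U+\mathcal W$ in its Theorem A.4, with smaller coefficients.

## B Discussion

**Scope.** Our results concern the convergence theorems of [1]. They do not bear on its experiments.

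**Limitations.** Theorems 2(a) and 3 add hypotheses to those of [1], and we do not claim that the constants in Theorem 3 are sharp. Theorem 2(b) imposes (A2) and (A3) along the run, as they are written in [1]. It also uses client dropout, which those assumptions permit. Theorem 1(b) uses the absence of any condition linking $\beta$ to $L$. Theorem 1(a) needs none of these features: its gradient bounds hold everywhere, every schedule is allowed, and $\beta L$ may be arbitrarily small.

## C Proof details

### C.1 Proof of Theorem 1

**(a)** Give every client the Huber loss

$$
f(x)=\begin{cases}Lx^2/2,&|x|\le1/L,\\ |x|-1/(2L),&|x|>1/L.\end{cases}
$$

It is convex, with minimum $f(0)=0$, and $f(x)\ge|x|-1/(2L)$ everywhere. Its derivative is $L$-Lipschitz and satisfies $|f'|\le1$. Thus (A1)–(A3) hold with $G=1$ and $\delta=2$.

Each $y_j$ in (3) is one of $w^0,\dots,w^t$, and $|h_j\bar g_j|\le H$. By induction, $w^t\ge w^0-Ht$ for all $t$.

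Given $T$, start at $w^0=2HT+1/(2L)$. At $t=T$, the left side of (1) is at least $HT$. The right side is

$$
A\mathcal V^T\big(2HT+1/(2L)\big)^2+5C,
$$

which tends to $5C$ as $T\to\infty$. So (1) fails for large $T$.

**(b)** Start at $w^0=0$. Let the same $K$ clients report in every round without staleness, with any other clients inactive. FedQS consults the loss only through gradients, apart from a per-label validation test whose outcome we fix by using a single label. Answer every gradient query with $-1$. We will construct a loss for which these answers are correct.

By (2) and (3), $w^{t+1}\ge w^t+\alpha$. The at most $KE$ points queried from $w^t$ lie in $[w^t,w^t+H]$. Hence a unit interval contains at most $KE\,(1+(1+H)/\alpha)$ query points. Fix an integer $J$ larger than this number.

For each integer $n\ge0$, divide $[n,n+1]$ into $J$ equal parts, and choose one whose interior contains no query point. Let $b$ be the function that is a symmetric triangle of height $4J$ on each chosen part and is zero elsewhere. Each triangle has area $2$. Give every client the loss

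$$
f(x)=-x+\int_0^xb(s)\,ds.
$$

Then $f'=-1$ at every query point, so the run just described is the true run on $f$. Moreover, $|f'|\le4J$ and $f'$ is $8J^2$-Lipschitz. Thus (A1)–(A3) hold with $L=8J^2$, $G=4J$ and $\delta=8J$.

For $x\le0$ we have $f(x)=|x|$. For $x\ge0$ we have $f(x)\ge-x+2\lfloor x\rfloor\ge x-2$. Hence $f$ attains its minimum, and $F^*\le f(0)=0$. Since $w^t\ge\alpha t$, we conclude that $F(w^t)-F^*\ge\alpha t-2$. ∎

### C.2 Proof of Theorem 2

**(a)** For any client $i$,

$$
2\mu\,(F(w^t)-F^*)\le\|\nabla F(w^t)\|^2\le2\|\nabla F(w^t)-\nabla F_i(w_i^t)\|^2+2\|\nabla F_i(w_i^t)\|^2.
$$

Taking expectations gives (4). For the last assertion, both columns of the table in Appendix A satisfy $\mathcal U+\mathcal W\ge\kappa L\beta^2E^2(\delta^2+G^2)$, and the stated condition says that $\kappa L\beta^2E^2\ge1/\mu$.

**(b)** Fix $x$, and put $v=\nabla F(x)$ and $\lambda=K/(N-K)\le1$. Define

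$$
F_i(w)=\begin{cases}F(w)-\langle v,w\rangle,&i\le K,\\ F(w)+\lambda\langle v,w\rangle,&i>K.\end{cases}
$$

These losses average to $F$ and satisfy (A1). Start at $w^0=x$ with exact gradients. Let the first $K$ clients fill every buffer, and let the others drop out before taking a step.

The active clients have zero gradient at $x$, so every local and global model stays at $x$. Each local gradient is $0$ or $(1+\lambda)v$. Thus (A2) and (A3) hold for all $G>2\|v\|$ and $\delta>\|v\|$. In (1), let $t\to\infty$, and then let $G$ and $\delta$ decrease to these values. This gives

$$
F(x)-F^*\le5C\|\nabla F(x)\|^2,
$$

which is the PL inequality with $\mu=1/(10C)$. ∎

### C.3 Proof of Theorem 3

For the buffer that produces $w^{t+1}$, put

$$
\Gamma_t=\max_{j,e}\|g_{j,e}\|,\qquad \Delta_t=\max_{j,e}\|g_{j,e}-\nabla F(w^{\tau_j})\|,
$$

and set $\Gamma_s=0$ for $s<0$. Bounding each maximum of squares by a sum gives $\mathbb E\Gamma_t^2\le KEG^2$ and $\mathbb E\Delta_t^2\le KE\delta^2$.

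For FedQS-Avg, $y_j=w^{\tau_j}$. For FedQS-SGD, (3) gives $\|y_j-w^{\tau_j}\|\le H\sum_{s=t-S}^{t-1}\Gamma_s$. In both cases,

$$
\|\bar g_j-\nabla F(y_j)\|\le\varepsilon_t:=\Delta_t+LH\sum_{s=t-S}^{t-1}\Gamma_s.
$$

Write $D=\|y_j-w^*\|$. By (2), (5) and $2\varepsilon_tD\le\nu D^2+\varepsilon_t^2/\nu$,

$$
\|y_j-h_j\bar g_j-w^*\|^2\le D^2-2h_j\nu D^2+2h_j\varepsilon_tD+H^2\Gamma_t^2\le(1-\nu\alpha)D^2+Z_t,
$$

where $Z_t=H\varepsilon_t^2/\nu+H^2\Gamma_t^2$. By Cauchy–Schwarz,

$$
\mathbb EZ_t\le\bar Z:=KEH\left[\frac{2\delta^2+2L^2S^2H^2G^2}{\nu}+HG^2\right].
$$

Let $r_t=\|w^t-w^*\|^2$. Bernoulli's inequality gives $1-\nu\alpha\le\rho^{S+1}$. Applying convexity of the squared norm to (3), we obtain on every sample path

$$
r_{t+1}\le\rho^{S+1}\max_{\max(0,t-S)\le s\le t}r_s+Z_t.
$$

Define $B_0=r_0$ and $B_{t+1}=\rho B_t+Z_t$. Since $Z_t\ge0$, every $s$ in this maximum satisfies $\rho^SB_s\le\rho^{t-s}B_s\le B_t$. Induction therefore gives $r_t\le B_t$. Taking expectations,

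$$
\mathbb Er_t\le\rho^t\,\mathbb Er_0+\frac{\bar Z}{1-\rho}.
$$

Finally, smoothness and $\nabla F(w^*)=0$ give $F(w^t)-F^*\le\frac L2r_t$. ∎
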